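\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Ball}{B^r_{2\infty}(P_0)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Minimax detection of nonanticipating signals]{On exact asymptotics of minimax detection\\ of nonanticipating signals in Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study detection of a signal that may depend on the past of the noise, as it does under feedback. The paths of the signal lie in a ball of the Besov space $B^r_{2\infty}$, defined by the trigonometric system, with a small $L_2$-ball removed. For $r>1/2$ we find the exact Gaussian asymptotics of the minimax type II error probability and an explicit asymptotically minimax test. For $r\le 1/2$ we find the exact constant at which this probability falls from its trivial value to zero, and we show that no orthonormal system requires a larger constant. The last result rests on an asymptotically sharp inequality. If a nonanticipating drift of finite mean energy $c$ leaves the law of a standard Wiener process on $[0,1]$ unchanged, then no $k$-dimensional subspace carries more than $(2c/\pi)\arctan(2\pi k/c)$ of this energy.
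\end{abstract}

\subjclass[2020]{62G10, 62G20, 62M02}
\keywords{signal detection, asymptotic minimaxity, feedback, hidden drift, Besov space, Volterra operator}

\maketitle

\section{\bf Introduction. Main Results}

Suppose that we observe a path of the process $Y_\epsilon(t)$, $t\in[0,1]$, where
\begin{equation}\label{model}
dY_\epsilon(t)=\theta(t)\,dt+\epsilon\,dw(t),\qquad Y_\epsilon(0)=0.
\end{equation}
Here $w$ is a Wiener process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The signal $\theta$ is \emph{nonanticipating}: it is progressively measurable and has paths in $L_2(0,1)$. The filtered space may vary with the signal, and $\mathcal F_0$ need not be trivial. Deterministic functions are nonanticipating. So is the drift $\theta(t)=\Theta(t;Y_\epsilon(s),s\le t)$ of a solution of an equation with feedback.

We test the hypothesis $H_0:\theta=0$. The a priori information is that the paths of $\theta$ belong to the ball
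\begin{equation}\label{ball}
\Ball=\Big\{\theta=\sum_{j=1}^\infty\theta_j\phi_j:\ \sum_{j\ge k}\theta_j^2\le P_0k^{-2r},\ k=1,2,\dots\Big\},
\end{equation}
where $r>0$ and $P_0>0$ are fixed and $\{\phi_j\}$ is an orthonormal system. Unless we say otherwise, it is the trigonometric system
$$\phi_1=1,\qquad \phi_{2l}(t)=\sqrt2\cos2\pi lt,\qquad \phi_{2l+1}(t)=\sqrt2\sin2\pi lt.$$
Put $Q_\epsilon=\{f\in\Ball:\|f\|^2\ge\rho_\epsilon\}$. The alternative is
$$H_\epsilon:\quad \theta\text{ is nonanticipating and }\PP(\theta\in Q_\epsilon)=1.$$

For a possibly randomized test $K$, let $\alpha(K)$ and $\beta_\theta(K)$ be the probabilities of errors of the two types. For $0<\alpha<1$ put
$$\beta_\epsilon(K)=\sup_{\theta\in H_\epsilon}\beta_\theta(K),\qquad \beta_\epsilon(\alpha)=\inf_{\alpha(K)\le\alpha}\beta_\epsilon(K).$$
Tests $L_\epsilon$ are called asymptotically minimax if $\alpha(L_\epsilon)\to\alpha$ and $\beta_\epsilon(L_\epsilon)-\beta_\epsilon(\alpha)\to0$ as $\epsilon\to0$. We write $\Phi$ for the standard normal distribution function and define $x_\alpha$ by $\Phi(x_\alpha)=1-\alpha$.

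For deterministic signals the problem is well understood. For Sobolev ellipsoids, Ingster \cite{ing} found the critical order $\rho_\epsilon\asymp\epsilon^{8r/(4r+1)}$, and Ermakov \cite{er90} found the exact asymptotics of the error probabilities, a counterpart of Pinsker's theorem \cite{pin}. The balls \eqref{ball} are maxisets of quadratic tests \cite{ermax}. Their exact asymptotics, which is the same for all orthonormal systems, was obtained by Ermakov in \cite{er17}. Further results can be found in \cite{is,jn}. In all these works the signal does not depend on the noise.

Feedback does not increase the capacity of the white Gaussian channel \cite{kzz}, but it can conceal a signal. L\'evy's noncanonical representations of Brownian motion show that $Y_\epsilon/\epsilon$ may be a Wiener process although $\theta\ne0$; see \cite{jy,fwy}, and \cite{rsw} for a related question. Such drifts occur as insider strategies \cite{kyle}. In control theory they occur as stealthy attacks, and the trade-off between detectability and damage in a discrete-time linear system was found in \cite{bpg}. These papers do not treat minimax testing over smoothness classes.

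Our aim is to obtain the analogue of the theorem of \cite{er17} for nonanticipating signals, with exact constants, for every $r>0$. As in \cite{er90,er17}, the lower bounds use Gaussian signals. Causality, however, ties all frequencies together, and the extremal problem no longer splits over coordinates. For $r>1/2$ it is solved by a minimum phase filter, whose phase is Bode's semi-infinite slope characteristic \cite{bode}. For $r\le1/2$ we use traces of Volterra operators, in the spirit of Gohberg and Krein \cite{gk}, and the dilation theorem of Sz.-Nagy \cite{nf}.

Let $r>1/2$. Define positive numbers $k_\epsilon$ and $u_\epsilon$ by
\begin{equation}\label{ku}
\rho_\epsilon=\pi(2rP_0)^{1/2}\,\epsilon\,k_\epsilon^{1/2-r},\qquad
u_\epsilon=(2r-1)P_0^{1/2}\,\epsilon^{-1}k_\epsilon^{-r}.
\end{equation}
Put $\gamma=(2r-1)/\pi$ and
$$
b(\omega)=\frac\gamma2\int_0^\omega\log\Big|\frac{1+x}{1-x}\Big|\,\frac{dx}{x},\qquad
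m(\omega)=\min\{1,|\omega|^{1/2-r}\}\,\frac{\sin b(\omega)}{\gamma\omega},\qquad m(0)=1 .
$$
With $y_j=\int\phi_j\,dY_\epsilon$ and $[\,\cdot\,]$ the integer part, let
$$
T_\epsilon=\sum_{j=1}^\infty m\Big(\frac{2[j/2]}{k_\epsilon}\Big)(y_j^2-\epsilon^2),\qquad
\sigma_\epsilon=\pi\epsilon^2\Big(\frac{k_\epsilon}{2r}\Big)^{1/2}.
$$
The test $L_\epsilon$ rejects $H_0$ if $T_\epsilon>x_\alpha\sigma_\epsilon$.

\begin{thm}\label{t1}
Let $r>1/2$, let $\{\phi_j\}$ be the trigonometric system, and let
$$0<\liminf_{\epsilon\to0}u_\epsilon\le\limsup_{\epsilon\to0}u_\epsilon<\infty.$$
Then the tests $L_\epsilon$ are asymptotically minimax, and
$$\beta_\epsilon(\alpha)=\Phi(x_\alpha-u_\epsilon)+o(1).$$
\end{thm}

For $r\le1/2$ the Gaussian curve is replaced by a jump. Put
$$
M_r=\frac2\pi\sup_{x>0}x^{2r}\arctan\frac1x,\qquad
\rho_\epsilon^*=\Big(\frac{P_0}{M_r}\Big)^{\frac1{2r+1}}(2\pi\epsilon^2)^{\frac{2r}{2r+1}} .
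$$

\begin{thm}\label{t2}
Let $0<r\le1/2$.
\begin{enumerate}
\item[(i)] If $\liminf\rho_\epsilon/\rho_\epsilon^*>1$, then $\beta_\epsilon(\alpha)\to0$ for every orthonormal system $\{\phi_j\}$.
\item[(ii)] If $\limsup\rho_\epsilon/\rho_\epsilon^*<1$, then $\beta_\epsilon(\alpha)\to1-\alpha$ for the trigonometric system.
\end{enumerate}
\end{thm}

Part (i) comes from a general result that involves neither a basis nor a smoothness class. Let $\Pi_V$ be the orthogonal projector onto a subspace $V\subset L_2(0,1)$.

\begin{thm}\label{t3}
{\rm(i)} Let $\theta$ be nonanticipating, let $0<\rho=\E\|\theta\|^2<\infty$, and let $Y_\epsilon$ have the same law as under $H_0$. Then, for every subspace $V$ of dimension $k$,
\begin{equation}\label{arctan}
\E\|\Pi_V\theta\|^2\le\frac{2\rho}{\pi}\arctan\frac{2\pi k\epsilon^2}{\rho}.
\end{equation}

{\rm(ii)} In the definition of $H_\epsilon$, let $Q_\epsilon$ be arbitrary bounded Borel subsets of $\{f:\|f\|^2\ge\rho_\epsilon\}$, where $\rho_\epsilon/\epsilon^2\to\infty$. Suppose that, for some $x>0$, there are subspaces $V_\epsilon$ with $\dim V_\epsilon\le x\rho_\epsilon/(2\pi\epsilon^2)$ and
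\begin{equation}\label{width}
\limsup_{\epsilon\to0}\ \rho_\epsilon^{-1}\sup_{f\in Q_\epsilon}\dist^2(f,V_\epsilon)<\frac2\pi\arctan\frac1x .
\end{equation}
Then $\beta_\epsilon(\alpha)\to0$.

{\rm(iii)} Both statements are sharp for every $x>0$. If $\rho/\epsilon^2\to\infty$ and $2\pi k\epsilon^2/\rho\to x$, then the ratio of the two sides of \eqref{arctan} tends to one for suitable $\theta$ and $V$. If the right-hand side of \eqref{width} is replaced by any larger number, then $\beta_\epsilon(\alpha)\to1-\alpha$ for some sets $Q_\epsilon$ satisfying the resulting assumptions.
\end{thm}

For $r>1/2$ the trigonometric system is least favourable at least in order.

\begin{proposition}\label{p1}
Let $r>1/2$ and $\rho_\epsilon\epsilon^{-2+1/(2r)}\to\infty$. Then $\beta_\epsilon(\alpha)\to0$ for every orthonormal system $\{\phi_j\}$.
\end{proposition}

\noindent{\sl Example.} If $r>1/2$ and $\rho_\epsilon=R\epsilon^{2-1/(2r)}$, then
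$$u_\epsilon=(2r-1)P_0^{1/2}\Big(\frac{R^2}{2\pi^2rP_0}\Big)^{\frac r{2r-1}} .$$
Since $b$ increases to $(2r-1)\pi/4$, the weight function $m$ takes negative values exactly when $r>5/2$, whereas the weights in \cite{er17} are always positive. If $r=1/2$, then $M_r=2/\pi$ and $\rho_\epsilon^*=\pi P_0^{1/2}\epsilon$, which agrees with the first equation in \eqref{ku}.

\smallskip
The tests in Theorems \ref{t2}(i) and \ref{t3}(ii) come from a minimax theorem and are not explicit. We do not treat the boundary case $\rho_\epsilon/\rho_\epsilon^*\to1$. For $r>1/2$ we do not determine exact constants for other orthonormal systems.

Below, $C$ denotes constants that do not depend on $\epsilon$ or on the signal. The symbols $O_P$ and $o_P$ are uniform over the alternatives. A supremum of error probabilities over an empty set is zero.

\section{\bf Proof of Theorems}

\subsection{Notation}
Put $\xi_j=\int\phi_j\,dw$, $d\mu=d\omega/(2\pi)$ on $\mathbb R$, and $P_1=\pi^{2r}P_0$. For $l\in\mathbb Z$ put $\omega_l=2\pi l$ and
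$$\hat\theta_l=\int_0^1e^{-i\omega_lt}\theta(t)\,dt,\qquad \hat\xi_l=\int_0^1e^{-i\omega_lt}dw(t),\qquad
\mathcal E_\theta(\lambda)=\sum_{|\omega_l|\ge\lambda}|\hat\theta_l|^2 .$$
For the trigonometric system,
\begin{equation}\label{tail}
\mathcal E_\theta(\lambda)\le P_1\lambda^{-2r}\quad\text{for all }\lambda>0\text{ and }\theta\in\Ball .
\end{equation}

Let $\theta$ be nonanticipating with $\E\|\theta\|^2<\infty$. For $h\in L_2((0,1)^2)$ define
$$\mathcal I(h)=\int_0^1\theta(t)\Big(\int_0^1h(t,s)\,dw(s)\Big)dt .$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{hs}
|\mathcal I(h)|\le\|\theta\|\,\zeta_h,\qquad\text{where }\E\zeta_h^2=\|h\|^2 .
\end{equation}
If $h(t,s)=0$ for $s<t$, then $\mathcal I(h)$ is an It\^o integral:
\begin{equation}\label{fub}
\mathcal I(h)=\int_0^1\Big(\int_0^sh(t,s)\theta(t)\,dt\Big)dw(s).
\end{equation}
Indeed, this is clear for indicators of rectangles lying in $\{t<s\}$, and both sides are continuous linear maps of $h$ into $L_1(\PP)$.

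For an It\^o integral $M=\int_0^1f\,dw$ and real $\lambda$ we have
\begin{equation}\label{exp}
\E\exp\{\lambda M-\lambda^2\|f\|^2/2\}\le1 .
\end{equation}
Hence $\PP(|M|>\lambda\|f\|^2/2+x/\lambda)\le2e^{-x}$ for $\lambda>0$. Taking $\lambda$ to be a small multiple of $1/\epsilon$, we get, for each fixed $\delta>0$,
\begin{equation}\label{mart}
\epsilon|M|\le\delta\|\theta\|^2+O_P(\epsilon^2)\qquad\text{if }\|f\|\le C\|\theta\| .
\end{equation}

\subsection{Upper bound in Theorem \ref{t1}}
For $\re z\ge0$ define
\begin{equation}\label{F}
F(z)=\exp\Big\{-\gamma\int_0^z\frac{\arctan\zeta}{\zeta}\,d\zeta\Big\},\qquad \Psi(z)=\frac{1-F(z)}z ,
\end{equation}
with the principal branch of the arctangent and with boundary values taken from the right.

\begin{lemma}\label{lF}
The function $F$ is analytic for $\re z>0$ and near zero. On $\re z\ge0$ it is continuous, and $|F(z)|\asymp(1+|z|)^{1/2-r}$. On the imaginary axis it is locally absolutely continuous, $F'/F$ is square integrable, and
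$$F(i\omega)=\min\{1,|\omega|^{1/2-r}\}e^{-ib(\omega)},\qquad \re\Psi(i\omega)=\gamma m(\omega).$$
Moreover, with $\psi(\omega)=(1-|F(i\omega)|^2)/\omega^2$,
\begin{equation}\label{ints}
\int\psi\,d\mu=\frac\gamma{2r},\qquad \int m^2\,d\mu=\frac\pi{4r}.
\end{equation}
\end{lemma}

For $\Lambda\ge1$ and a function $A$ on the imaginary axis write
$$\mathcal S(A)=\sum_lA(i\omega_l/\Lambda)\,\hat\theta_l\,\overline{\hat\xi_l}.$$
The next lemma says that a causal filter creates no essential correlation between the signal and the noise.

\begin{lemma}\label{lcausal}
Let $A(z)=\int_0^\infty e^{-zt}a(t)\,dt$, where $a$ is real and $\int_0^\infty(1+t)^2a^2(t)\,dt<\infty$. Then, for each $\delta>0$,
$$\epsilon|\mathcal S(A)|\le\delta\|\theta\|^2+O_P(\epsilon^2),$$
uniformly in $\Lambda\ge1$ and in nonanticipating $\theta$ with $\E\|\theta\|^2<\infty$.
\end{lemma}

Put $\Lambda=\pi k_\epsilon$. By \eqref{ku} and the assumption on $u_\epsilon$,
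\begin{equation}\label{orders}
\Lambda^{-2r}\asymp\epsilon^2=o(\rho_\epsilon),\qquad
\rho_\epsilon\asymp\epsilon\Lambda^{1/2-r}\asymp\sigma_\epsilon,\qquad
u_\epsilon=\Big(1-\frac1{2r}\Big)\frac{\rho_\epsilon}{\sigma_\epsilon}.
\end{equation}
For $z=i\omega$ we have $2m(\omega)=A(z)+B(z)$, where
$$A(z)=\frac{1/F(z)-F(z)}{\gamma z},\qquad B(z)=\frac{\overline{F(z)}-1/F(z)}{\gamma z}.$$
Therefore
\begin{equation}\label{dec}
T_\epsilon=T^0_\epsilon+\sum_lm(\omega_l/\Lambda)|\hat\theta_l|^2+\epsilon\,\mathcal S(A+B),
\end{equation}
where $T_\epsilon^0=\epsilon^2\sum_jm(2[j/2]/k_\epsilon)(\xi_j^2-1)$.

The law of $T^0_\epsilon$ is the same under $H_0$ and under every alternative. By \eqref{ints} and convergence of Riemann sums, its variance is equivalent to $2\epsilon^4\Lambda\int m^2d\mu=\sigma_\epsilon^2$. The weights are bounded, so Lyapunov's theorem shows that $T_\epsilon^0/\sigma_\epsilon$ is asymptotically standard normal. In particular, $\alpha(L_\epsilon)\to\alpha$.

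Now let $\theta\in H_\epsilon$ and fix a small $\delta>0$. The function $m$ is bounded and continuous, with $m(0)=1$. Hence \eqref{tail} gives
\begin{equation}\label{e1}
\sum_lm(\omega_l/\Lambda)|\hat\theta_l|^2\ge(1-\delta)\|\theta\|^2-O(\Lambda^{-2r}).
\end{equation}

We bound $\mathcal S(B)$ path by path. Put $W(\omega)=|F(i\omega)|^{-2}-1=(|\omega|^{2r-1}-1)_+$. Then $|B(i\omega)|^2=\gamma^{-2}W(\omega)\psi(\omega)$. By \eqref{tail},
$$\sum_lW(\omega_l/\Lambda)|\hat\theta_l|^2=\int_1^\infty\mathcal E_\theta(\Lambda x)\,dW(x)\le(2r-1)P_1\Lambda^{-2r}.$$
By \eqref{ints} and Chebyshev's inequality,
$$\sum_l\psi(\omega_l/\Lambda)|\hat\xi_l|^2=\frac{\gamma\Lambda}{2r}(1+o_P(1)).$$
The Cauchy--Schwarz inequality and \eqref{ku} now give
\begin{equation}\label{e2}
\epsilon|\mathcal S(B)|\le\epsilon\Big(\frac{\pi P_1}{2r}\Big)^{1/2}\Lambda^{1/2-r}(1+o_P(1))=\frac{\rho_\epsilon}{2r}(1+o_P(1)).
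\end{equation}

The function $A$ is analytic in the half-plane and near zero, and $|A(z)|\le C(1+|z|)^{r-3/2}$. Since it need not be square integrable, we regularize it. Fix an integer $n\ge r+1$ and put $q(z)=(1-(1+z)^{-n})^n$. On $\re z\ge0$,
$$|q(z)|\le C\min\{1,|z|^n\},\qquad |1-q(z)|+|q'(z)|\le C(1+|z|)^{-n}.$$
For $N\ge1$ put $A_N(z)=A(z)(1-q(z/N))$. This function is $O((1+|z|)^{-2})$ in the half-plane and is real for real $z$. By Lemma \ref{lF}, its derivative along the imaginary axis is square integrable. By the Paley--Wiener and Plancherel theorems, Lemma \ref{lcausal} applies to $A_N$. Thus, for fixed $N$,
\begin{equation}\label{e3}
\epsilon|\mathcal S(A_N)|\le\delta\|\theta\|^2+O_P(\epsilon^2).
\end{equation}
The difference $A-A_N$ vanishes at zero. Split the indices $l\ne0$ into blocks $x\le|\omega_l|/\Lambda<2x$, $x\in2^{\mathbb Z}$. Such a block contains at most $x\Lambda$ indices. Applying the Cauchy--Schwarz inequality and \eqref{tail} in each block, we obtain
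\begin{equation}\label{e4}
\epsilon\,\E|\mathcal S(A-A_N)|\le C\epsilon\Lambda^{\frac12-r}\sum_{x\in2^{\mathbb Z}}x^{\frac12-r}(1+x)^{r-\frac32}\min\{1,x/N\}^n\le\frac{C\rho_\epsilon}N,
\end{equation}
where $C$ does not depend on $N$.

Since $\|\theta\|^2\ge\rho_\epsilon$, relations \eqref{orders}--\eqref{e4} and Markov's inequality imply
$$\beta_\epsilon(L_\epsilon)\le\Phi\Big(x_\alpha-u_\epsilon+4\delta\frac{\rho_\epsilon}{\sigma_\epsilon}\Big)+\frac C{N\delta}+o(1).$$
Letting $N\to\infty$ and then $\delta\to0$, we get $\beta_\epsilon(L_\epsilon)\le\Phi(x_\alpha-u_\epsilon)+o(1)$. Applying this with levels slightly below $\alpha$ gives the same bound for $\beta_\epsilon(\alpha)$.

\subsection{Lower bounds in Theorems \ref{t1} and \ref{t2}}\label{slow}
Let $F$ be given by \eqref{F} if $r>1/2$. Let $F\equiv1$ and $\Psi\equiv0$ if $r\le1/2$. Take parameters $c=c_\epsilon\to\infty$ and $\Lambda\asymp c^2$, and put
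$$G(z)=\frac{c}{z+c/2}\,F(z/\Lambda).$$
By the Paley--Wiener theorem, $G$ is the Laplace transform of a real function $g\in L_2(\mathbb R)$ vanishing on $(-\infty,0)$.

Extend $w$ to the whole line, and let $\mathcal F_t$ be the augmented $\sigma$-field generated by its increments before time $t$. Take a smooth function $\chi$ supported in $[0,1]$ such that $0\le\chi\le1$, $\chi=1$ on $[1/\Lambda,1-1/\Lambda]$, and $|\chi^{(n)}|\le C_n\Lambda^n$ for all $n$. Define
\begin{equation}\label{eta}
X(t)=\int_{-\infty}^tg(t-s)\,dw(s),\qquad \eta(t)=-\epsilon\chi(t)X(t).
\end{equation}
The process $X$ is stationary and Gaussian, with spectral measure $|G(i\omega)|^2d\mu$. We take a progressively measurable version, so that $\eta$ is nonanticipating.

\begin{lemma}\label{llaw}
If $\alpha(K_\epsilon)\le\alpha+o(1)$, then $\beta_\eta(K_\epsilon)\ge\Phi(x_\alpha-v_\epsilon)+o(1)$. Here $v_\epsilon=0$ for $r\le1/2$, and
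$$v_\epsilon=\frac{(2r-1)\,c}{(2\pi r\Lambda)^{1/2}}\qquad\text{for }r>1/2 .$$
\end{lemma}

\begin{lemma}\label{lball}
Suppose that $\epsilon^2c\,(\Lambda^{2r-1}+\log\Lambda)\to0$ and that, for a fixed $\delta\in(0,1)$,
\begin{equation}\label{budget}
\epsilon^2\int_{|\omega|>\lambda}|G(i\omega)|^2d\mu\le(1-\delta)P_1\lambda^{-2r}\quad\text{for all }\lambda>0 .
\end{equation}
Then $\|\eta\|^2=\epsilon^2c\,(1+o_P(1))$ and $\PP(\eta\in\Ball)\to1$.
\end{lemma}

In \cite{er17} the Gaussian prior is conditioned on $Q_\epsilon$. Here conditioning would change the law of the noise, so we correct the signal causally instead.

\begin{lemma}\label{lrep}
Let $Q\subset L_2(0,1)$ be nonempty and compact, and let $\eta$ be nonanticipating. Then there is a nonanticipating $\theta$ on the same space such that $\theta\in Q$ almost surely and $\theta=\eta$ on the event $\{\eta\in Q\}$.
\end{lemma}

The sets $Q_\epsilon$ are compact. Hence, if $\PP(\eta\in Q_\epsilon)\to1$, Lemmas \ref{llaw} and \ref{lrep} give
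\begin{equation}\label{low}
\beta_\epsilon(K_\epsilon)\ge\Phi(x_\alpha-v_\epsilon)+o(1)\qquad\text{whenever }\alpha(K_\epsilon)\le\alpha+o(1).
\end{equation}

Let $r>1/2$. Define $c$ and $\Lambda$ by
$$\epsilon^2c=(1+\delta)\rho_\epsilon,\qquad \epsilon^2c^2\Lambda^{2r-1}=2\pi r(1-\delta)P_1 .$$
By \eqref{ku}, $\Lambda=\pi k_\epsilon\big((1-\delta)(1+\delta)^{-2}\big)^{1/(2r-1)}$. Thus $\Lambda\asymp c^2\asymp\epsilon^{-1/r}$, and the first assumption of Lemma \ref{lball} holds. Condition \eqref{budget} follows from $|G(i\omega)|^2\le c^2\Lambda^{2r-1}|\omega|^{-2r-1}$. So $\PP(\eta\in Q_\epsilon)\to1$, and \eqref{low} holds. By \eqref{ku},
$$v_\epsilon=u_\epsilon(1+\delta)(\pi k_\epsilon/\Lambda)^{1/2}.$$
Letting $\delta\to0$ completes the proof of Theorem \ref{t1}.

Let $r\le1/2$, and choose $\delta>0$ such that $\rho_\epsilon\le(1-2\delta)\rho^*_\epsilon$ for small $\epsilon$. Put $\epsilon^2c=(1-\delta)\rho_\epsilon^*$ and $\Lambda=c^2$. The left-hand side of \eqref{budget} equals
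$$\frac{2\epsilon^2c}\pi\arctan\frac c{2\lambda}\le\epsilon^2c\,M_r\Big(\frac c{2\lambda}\Big)^{2r}=(1-\delta)^{2r+1}P_1\lambda^{-2r}.$$
Also $\epsilon^2c\log\Lambda\to0$. Hence \eqref{low} holds with $v_\epsilon=0$. Since always $\beta_\epsilon(\alpha)\le1-\alpha$, this proves Theorem \ref{t2}(ii).

\subsection{Proof of Theorems \ref{t3} and \ref{t2}(i)}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and nuclear norms. Let $\Sigma\ge0$ be a nuclear operator in $L_2(0,1)$ with kernel $\Sigma(t,s)$. Let $\Gamma$ be the operator with kernel $\Sigma(t,s)\mathbf 1\{s<t\}$, so that $\Gamma+\Gamma^*=\Sigma$. Put $S=I-\Gamma$.

\begin{lemma}\label{lop}
Fix $x>0$. Let $c=\tr\Sigma>0$ and $\dim V\le xc/(2\pi)$.
\begin{enumerate}
\item[(a)] If $\|S\|\le1$, then $\tr(\Pi_V\Sigma)\le(2c/\pi)\arctan x$.
\item[(b)] Let $\Sigma$ and $V$ vary along a sequence for which $\|S\|\le C$ and $SS^*\le I+R$, where $R\ge0$ and $\tr R=o(c)$. Then $\tr(\Pi_V\Sigma)\le(2c/\pi)\arctan x+o(c)$.
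\end{enumerate}
\end{lemma}

\begin{lemma}\label{lred}
Let $\theta$ be nonanticipating with $\E\|\theta\|^2<\infty$. Let $\mathcal A$ be an event with $\PP(\mathcal A)\ge1/C_0$. Suppose that, given $\mathcal A$, the law of $Y_\epsilon/\epsilon$ has density at most $C_0$ with respect to the Wiener measure. Put $\Sigma=\epsilon^{-2}\E[\theta\otimes\theta\,|\,\mathcal A]$ and $c=\tr\Sigma$. Then
$$\|S\|\le C,\qquad SS^*\le I+R\quad\text{for some }R\ge0\text{ with }\tr R\le C(1+c^{1/2}),$$
where $C$ depends only on $C_0$. If $C_0=1$, then $\|S\|\le1$.
\end{lemma}

Theorem \ref{t3}(i) follows from Lemma \ref{lred} with $C_0=1$ and Lemma \ref{lop}(a) with $c=\rho/\epsilon^2$ and $x=2\pi k/c$.

We turn to Theorem \ref{t3}(ii). Let $\PP_0$ be the law of $Y_\epsilon$ under $H_0$. The set $Q_\epsilon$ is bounded, so by Girsanov's theorem the law of $Y_\epsilon$ under any $\theta\in H_\epsilon$ has a density $p_\theta$ with respect to $\PP_0$. These densities form a convex set, because a random choice between two alternatives can be included in $\mathcal F_0$. The tests of level $\alpha$ form a convex weak$^*$ compact subset of $L_\infty(\PP_0)$. The function $\int(1-K)p\,d\PP_0$ is affine and continuous in each of $K$ and $p$. Under these conditions Sion's minimax theorem \cite{sion} gives
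$$\beta_\epsilon(\alpha)=\sup_{\theta\in H_\epsilon}\ \inf_{\alpha(K)\le\alpha}\beta_\theta(K).$$

Suppose that $\beta_\epsilon(\alpha)>\beta_0>0$ along a sequence $\epsilon\to0$. Then there are $\theta\in H_\epsilon$ such that $\beta_\theta(K)\ge\beta_0$ for all tests $K$ of level $\alpha$. By Markov's inequality, the test that rejects when $p_\theta>1/\alpha$ has level at most $\alpha$. Hence the event $\mathcal A=\{p_\theta(Y_\epsilon)\le1/\alpha\}$ has probability at least $\beta_0$, and Lemma \ref{lred} applies with $C_0=1/(\alpha\beta_0)$. Here $c\ge\rho_\epsilon/\epsilon^2\to\infty$. By Lemma \ref{lop}(b),
$$\E[\dist^2(\theta,V_\epsilon)\,|\,\mathcal A]=\epsilon^2\big(c-\tr(\Pi_{V_\epsilon}\Sigma)\big)\ge\rho_\epsilon\Big(\frac2\pi\arctan\frac1x+o(1)\Big).$$
This contradicts \eqref{width}, and (ii) is proved.

For (iii), take $\eta=-\epsilon X$, where $X$ is defined by \eqref{eta} with $g(t)=ce^{-ct/2}\mathbf 1\{t>0\}$ and $c\to\infty$. This is an Ornstein--Uhlenbeck process, a standard example of a hidden drift. The covariance function of $X$ is $ce^{-c|t|/2}=g(t)+g(-t)$, $t\ne0$. It follows that $\epsilon^{-1}\int f\,dY_\epsilon$ has variance $\|f\|^2$ for every $f$, so $Y_\epsilon/\epsilon$ is a Wiener process. Further, $\E\|\eta\|^2=\epsilon^2c$ and, uniformly in $l$,
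$$\epsilon^{-2}\E|\hat\eta_l|^2=\int_{-1}^1(1-|t|)\,ce^{-c|t|/2}e^{-i\omega_lt}dt=\frac4{1+(2\omega_l/c)^2}+O(1/c).$$
Let $V$ be spanned by $\phi_1,\dots,\phi_k$, where $k\asymp c$. Summation over $l$ gives
$$\E\|\Pi_V\eta\|^2=\epsilon^2c\Big(\frac2\pi\arctan\frac{2\pi k}c+o(1)\Big),$$
which is the first claim of (iii).

For the second claim, let $\vartheta>(2/\pi)\arctan(1/x)$. Take $\epsilon^2c=(1+\delta)\rho_\epsilon$ and $k=[x\rho_\epsilon/(2\pi\epsilon^2)]$. The covariance operator of $\eta$ has norm at most $4\epsilon^2$, so $\|\eta\|^2$ and $\dist^2(\eta,V)$ have variances $O(\epsilon^4c)=o(\rho_\epsilon^2)$. For small $\delta$, therefore, $\eta$ belongs to
$$\{f:\ \|f\|^2\ge\rho_\epsilon,\ \dist^2(f,V)\le\vartheta\rho_\epsilon\}$$
with probability tending to one. By inner regularity the same is true for some compact subsets $Q_\epsilon$ of these sets. Lemma \ref{lrep} now gives $\beta_\epsilon(\alpha)\to1-\alpha$. Theorem \ref{t3} is proved.

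To prove Theorem \ref{t2}(i) we may assume, by monotonicity, that $\rho_\epsilon=(1+\delta)\rho_\epsilon^*$. Choose $x$ such that $M_r\le(1+\delta)x^{2r}(2/\pi)\arctan(1/x)$. Let $V_\epsilon$ be spanned by the first $[x\rho_\epsilon/(2\pi\epsilon^2)]$ functions $\phi_j$. For $f\in\Ball$,
$$\dist^2(f,V_\epsilon)\le P_0\Big(\frac{2\pi\epsilon^2}{x\rho_\epsilon}\Big)^{2r}=\frac{M_rx^{-2r}\rho_\epsilon}{(1+\delta)^{2r+1}}\le\frac{\rho_\epsilon}{(1+\delta)^{2r}}\,\frac2\pi\arctan\frac1x .$$
Thus Theorem \ref{t3}(ii) applies.

\subsection{Proof of Proposition \ref{p1}}
We first show that, for $\theta\in H_\epsilon$,
\begin{equation}\label{ito}
\sum_j\theta_j\xi_j=\int_0^1\theta\,dw\qquad\text{almost surely}.
\end{equation}
We approximate the identity by causal operators, a device familiar from Erdos's proof of Lidskii's trace theorem \cite{erd}. Put $(U_nf)(s)=n\int_{(s-1/n)_+}^sf(t)\,dt$. Then $\|U_n\|\le1$ and $U_n\to I$ strongly. By \eqref{fub},
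$$\int U_n\theta\,dw=\sum_j\theta_j\int U_n\phi_j\,dw .$$
The left-hand side tends to $\int\theta\,dw$ in mean square. Fix $\nu\in(1/2,r)$. On $\Ball$ we have $\sum_{j\ge k}j^{2\nu}\theta_j^2\le Ck^{2\nu-2r}$ for all $k$. Hence
$$\E\Big(\sum_j\theta_j\int(\phi_j-U_n\phi_j)\,dw\Big)^2\le C\sum_jj^{-2\nu}\|\phi_j-U_n\phi_j\|^2\to0,$$
and \eqref{ito} follows. The same use of the Cauchy--Schwarz inequality gives $\sum_{j>k}\theta_j\xi_j=O_P(k^{1/2-r})$.

Take $k=[\epsilon^{-1/r}]$. By \eqref{ito} and \eqref{mart},
\begin{align*}
\sum_{j\le k}(y_j^2-\epsilon^2)&=\sum_{j\le k}\theta_j^2+2\epsilon\int\theta\,dw-2\epsilon\sum_{j>k}\theta_j\xi_j+O_P(\epsilon^2k^{1/2})\\
&\ge\tfrac12\|\theta\|^2-O_P(\epsilon^{2-1/(2r)}).
\end{align*}
Under $H_0$ the left-hand side is $O_P(\epsilon^{2-1/(2r)})$. So both error probabilities tend to zero for the test that rejects when it exceeds $\rho_\epsilon/4$.

\section{\bf Proof of Lemmas}

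\noindent{\sl Proof of Lemma \ref{lF}.}
The arctangent is analytic in the right half-plane and in the unit disc, with logarithmic singularities at $\pm i$. Its boundary values are
$$\arctan(ix)=\frac\pi2\mathbf 1\{|x|>1\}+\frac i2\log\Big|\frac{1+x}{1-x}\Big| .$$
As $|z|\to\infty$ in the half-plane, $\arctan z=\pi/2+O(1/|z|)$. Since $\pi\gamma/2=r-1/2$ and $F'/F=-\gamma z^{-1}\arctan z$, we obtain all statements before \eqref{ints}. Further,
$$\int\psi\,d\mu=\frac1\pi\int_1^\infty(1-\omega^{1-2r})\,\omega^{-2}d\omega=\frac\gamma{2r}.$$

We have $\Psi(0)=\gamma$ and $\Psi(z)=O(1/|z|)$. Apply Cauchy's theorem in the half-plane to $\Psi^2(z)$, and to $\Psi(z)/z$ with an indentation at zero. This gives
$$\int\Psi^2(i\omega)\,d\mu=0,\qquad \int\frac{\im\Psi(i\omega)}\omega\,d\mu=-\frac\gamma2 .$$
The identity $|1-F|^2=2\re(1-F)-(1-|F|^2)$ means that
$$|\Psi(i\omega)|^2=-2\omega^{-1}\im\Psi(i\omega)-\psi(\omega).$$
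Therefore
$$\gamma^2\int m^2d\mu=\frac12\int|\Psi(i\omega)|^2d\mu=\frac12\Big(\gamma-\frac\gamma{2r}\Big)=\frac{\pi\gamma^2}{4r}.$$

\medskip
\noindent{\sl Proof of Lemma \ref{lcausal}.}
Extend $a$ by zero to the negative half-line; note that $a\in L_1$. On the unit square put $h_n(t,s)=\Lambda a(\Lambda(s-t+n))$, $n\ge0$. Then
$$\|h_1\|^2\le\int_0^\infty x\Lambda^2a^2(\Lambda x)\,dx=\int_0^\infty ta^2(t)\,dt .$$
For $n\ge2$ we have $\|h_n\|^2\le(n-1)^{-2}\int_{n-1}^{n+1}x^2\Lambda^2a^2(\Lambda x)\,dx$. By the Cauchy--Schwarz inequality,
$$\sum_{n\ge2}\|h_n\|\le C\Big(\Lambda^{-1}\int_0^\infty t^2a^2(t)\,dt\Big)^{1/2}.$$
So $h=\sum_{n\ge0}h_n$ satisfies $\|h-h_0\|\le C$.

As a function of $s-t$, the kernel $h$ is the periodization of $\Lambda a(\Lambda\,\cdot)$. Thus $h(t,s)=\sum_lA(i\omega_l/\Lambda)e^{i\omega_l(s-t)}$ in $L_2$, and $\mathcal S(A)=\mathcal I(h)$. By \eqref{hs},
$$\epsilon|\mathcal I(h-h_0)|\le\epsilon\|\theta\|\,O_P(1)\le\tfrac\delta2\|\theta\|^2+O_P(\epsilon^2).$$
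The kernel $h_0$ vanishes for $s<t$. By \eqref{fub} and Young's inequality, $\mathcal I(h_0)=\int f\,dw$ with $\|f\|\le\|a\|_{L_1}\|\theta\|$. It remains to apply \eqref{mart} with $\delta/2$.

\medskip
\noindent{\sl Proof of Lemma \ref{llaw}.}
For the signal $\eta$, the variables $\epsilon^{-1}\int f\,dY_\epsilon$, $f\in L_2(0,1)$, are centred and jointly Gaussian. Their covariance operator is $I+\Delta$, where
$$\Delta(t,s)=\chi(t)\chi(s)R_X(t-s)-\chi(t)g(t-s)-\chi(s)g(s-t)$$
and $R_X$ is the covariance function of $X$. Put $D(t)=R_X(t)-g(t)-g(-t)$. Since $\|g\|^2\le c$, the kernel $\Delta$ differs from $\chi(t)\chi(s)D(t-s)$ in $L_2$ by at most
$$2\|1-\chi\|\,\|g\|\le C(c/\Lambda)^{1/2}=o(1).$$
The Fourier transform of $D$ is $\hat D(\omega)=|1-G(i\omega)|^2-1$. Consequently,
$$\|\Delta\|\le\sup|\hat D|+o(1),\qquad \|\Delta\|_2\le\Big(\int\hat D^2d\mu\Big)^{1/2}+o(1).$$
We have the identity
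$$1-G(z)=\frac{z-c/2}{z+c/2}\,(1+Z(z)),\qquad Z(z)=\frac c\Lambda\,\Psi\Big(\frac z\Lambda\Big)\frac z{z-c/2}.$$
On the imaginary axis the first factor has modulus one, so $\hat D=2\re Z+|Z|^2$. There $\Psi$ is bounded and square integrable, and $c/\Lambda\to0$. Hence $\sup|\hat D|\to0$. After the substitution $\omega\mapsto\Lambda\omega$, dominated convergence and \eqref{ints} give
$$\frac12\int\hat D^2d\mu=\frac{2c^2}\Lambda\int(\re\Psi(i\omega))^2d\mu+o(1)=v_\epsilon^2+o(1).$$

Let $\delta_j$ be the eigenvalues of $\Delta$. We have shown that $\max|\delta_j|\to0$ and $\frac12\sum\delta_j^2\le v_\epsilon^2+o(1)$. In the eigenbasis we observe independent variables $z_j$ with laws $N(0,1)$ under $H_0$ and $N(0,1+\delta_j)$ for the signal $\eta$. The log-likelihood ratio is
$$\frac12\sum_j\Big(\frac{\delta_jz_j^2}{1+\delta_j}-\log(1+\delta_j)\Big).$$
Along any subsequence with $\frac12\sum\delta_j^2\to v^2$, $v\ge0$, it converges in law to $N(-v^2/2,v^2)$ and to $N(v^2/2,v^2)$ respectively. By the Neyman--Pearson lemma the smallest type II error probability tends to $\Phi(x_\alpha-v)$. This proves the lemma.

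\medskip
\noindent{\sl Proof of Lemma \ref{lball}.}
We have $|F(i\omega/\Lambda)|\le1$, with equality for $|\omega|\le\Lambda$, and $\Lambda/c\to\infty$. Hence
$$\E\|\eta\|^2=\epsilon^2\|\chi\|^2\int|G(i\omega)|^2d\mu=\epsilon^2c\,(1+o(1)).$$
Since $|G(i\omega)|\le2$, the variance of $\|\eta\|^2$ is at most $2\epsilon^4\int|G|^4d\mu\le8\epsilon^4c$. This gives the first claim.

Choose $\kappa>0$ so small that
\begin{equation}\label{kap}
\big((1-\delta/2)^{1/2}+\kappa\big)(1+\kappa)^{3r}\le1,
\end{equation}
and put $\lambda_p=(1+\kappa)^p$. For $p\ge1$ write $X=X_p^++X_p^-$, where the two stationary terms contain the frequencies $|\omega|>\lambda_{p-1}$ and $|\omega|\le\lambda_{p-1}$ respectively. Then
$$\mathcal E_\eta(\lambda_p)^{1/2}\le\epsilon\|X_p^+\|+\epsilon\,\mathcal E_{\chi X_p^-}(\lambda_p)^{1/2}.$$

The function $|G(i\omega)|$ decreases in $|\omega|$, so \eqref{budget} implies $\epsilon^2|G(i\omega)|^2\le C|\omega|^{-2r-1}$. Thus $\epsilon^2\|X_p^+\|^2$ has mean at most $(1-\delta)P_1\lambda_{p-1}^{-2r}$ and variance at most $C\lambda_p^{-4r-1}$. By Chebyshev's inequality,
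\begin{equation}\label{b1}
\PP\big(\epsilon^2\|X_p^+\|^2>(1-\delta/2)P_1\lambda_{p-1}^{-2r}\big)\le C/\lambda_p .
\end{equation}

Fix an integer $n\ge r+1$. Integration by parts shows that the Fourier transform of $\chi$ satisfies $|\hat\chi(\omega)|\le C|\omega|^{-1}\min\{1,\Lambda/|\omega|\}^n$. Therefore
\begin{align*}
\E\,\mathcal E_{\chi X_p^-}(\lambda_p)&=\sum_{|\omega_l|\ge\lambda_p}\int_{|\omega|\le\lambda_{p-1}}|G(i\omega)|^2|\hat\chi(\omega_l-\omega)|^2d\mu\\
&\le Cc\,\lambda_p^{-1}\min\{1,\Lambda/\lambda_p\}^{2n}.
\end{align*}
By Markov's inequality,
\begin{equation}\label{b2}
\sum_{p\ge1}\PP\big(\epsilon^2\mathcal E_{\chi X_p^-}(\lambda_p)>\kappa^2P_1\lambda_{p-1}^{-2r}\big)\le C\epsilon^2c\,(\Lambda^{2r-1}+\log\Lambda)\to0 .
\end{equation}

Fix $p_0$ with $\kappa\lambda_{p_0}\ge\pi$. By \eqref{kap}--\eqref{b2}, outside an event of probability at most $C/\lambda_{p_0}+o(1)$,
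$$\mathcal E_\eta(\lambda_p)\le P_1\lambda_{p+2}^{-2r}\qquad\text{for all }p\ge p_0 .$$
If $\lambda_p\le\pi(k-1)<\lambda_{p+1}$ with $p\ge p_0$, then $\pi k\le\lambda_{p+2}$, and so
$$\sum_{j\ge k}\eta_j^2\le\mathcal E_\eta(\pi(k-1))\le\mathcal E_\eta(\lambda_p)\le P_0k^{-2r}.$$
The finitely many remaining constraints in \eqref{ball} hold with probability tending to one, because $\E\|\eta\|^2\to0$. Letting $p_0\to\infty$ finishes the proof.

\medskip
\noindent{\sl Proof of Lemma \ref{lrep}.}
The process $d(t)=\min_{f\in Q}\|(\eta-f)\mathbf 1_{[0,t]}\|$ is adapted, continuous and nondecreasing, and $d(0)=0$. The filtration is right-continuous, so $\tau=\max\{t\le1:d(t)=0\}$ is a stopping time.

A continuous map of a compact metric space onto a metric space has a Borel right inverse \cite{fm}. Apply this to the map $(t,f)\mapsto(t,f\mathbf 1_{[0,t]})$ on $[0,1]\times Q$. Its image contains the $\mathcal F_\tau$-measurable point $(\tau,\eta\mathbf 1_{[0,\tau]})$. We obtain an $\mathcal F_\tau$-measurable random element $\theta$ of $Q$ that agrees with $\eta$ on $[0,\tau]$. The process equal to $\eta$ up to time $\tau$ and to $\theta$ afterwards is a progressively measurable version of $\theta$. If $\eta\in Q$, then $\tau=1$ and $\theta=\eta$.

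\medskip
\noindent{\sl Proof of Lemma \ref{lop}.}
We treat both cases together, with $R=0$ in case (a). The kernels of all powers of $\Gamma$ vanish for $s>t$. Hence, for $n\ge2$,
$$\tr\Gamma^n=\iint\Gamma(t,s)\,\Gamma^{n-1}(s,t)\,ds\,dt=0 .$$
Expanding $S^n=(I-\Gamma)^n$, we see that $2I-S^n-S^{*n}$ is nuclear and has trace $nc$. The operator $S_0=(I+R)^{-1/2}S$ is a contraction, and $\|S-S_0\|_1\le\|S\|\tr R$. Consequently,
\begin{equation}\label{tr}
|\tr(2I-S_0^n-S_0^{*n})-nc|\le C_n\tr R,\qquad n\ge1 .
\end{equation}

Let $e_j$ be an orthonormal basis of eigenvectors of $\Sigma$, with eigenvalues $s_j$. By Sz.-Nagy's theorem \cite{nf}, the powers of a contraction are compressions of the powers of one unitary operator. So there are random angles $\varphi_j$ such that $\langle S_0^ne_j,e_j\rangle=\E e^{in\varphi_j}$ for all $n\ge0$. Let $\nu_j$ be the law of $2-2\cos\varphi_j$ on $[0,4]$, and put $\nu=c^{-1}\sum_j\nu_j$.

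Define polynomials $p_n$ by $p_n(2-2\cos\varphi)=2-2\cos n\varphi$. Then \eqref{tr} reads
$$\Big|\int p_n\,d\nu-n\Big|\le C_n\frac{\tr R}c .$$
Let $\nu_*$ be the image of the measure $d\omega/(4\pi)$ on $\mathbb R$ under the map $\omega\mapsto4/(1+\omega^2)$. The substitution $\omega=\cot(\varphi/2)$ leads to Fej\'er's integral:
$$\int p_n\,d\nu_*=\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2(n\varphi/2)}{\sin^2(\varphi/2)}\,d\varphi=n .$$
The function $p_n(v)/v$ is a polynomial of degree $n-1$, so these functions span all polynomials. Therefore the finite measure $v\,\nu(dv)$ on $[0,4]$ equals $v\,\nu_*(dv)$ in case (a), and converges weakly to it in case (b).

Since $\Sigma=2I-S-S^*$, we have $\sum_j|s_j-\int v\,d\nu_j|\le2\|S-S_0\|_1\le C\tr R$. Put $v_0=4/(1+x^2)$. By Jensen's inequality,
$$\tr(\Pi_V\Sigma)\le v_0\dim V+\sum_j(s_j-v_0)_+\le c\Big(\frac{xv_0}{2\pi}+\int(v-v_0)_+\,d\nu\Big)+C\tr R .$$
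The function $(v-v_0)_+/v$ is continuous on $[0,4]$. So we may replace $\nu$ by $\nu_*$, with no error in case (a) and with error $o(c)$ in case (b). Finally,
$$\frac{xv_0}{2\pi}+\int(v-v_0)_+\,d\nu_*=\int_{-x}^x\frac4{1+\omega^2}\,\frac{d\omega}{4\pi}=\frac2\pi\arctan x .$$

\medskip
\noindent{\sl Proof of Lemma \ref{lred}.}
Dividing \eqref{model} by $\epsilon$, we may assume that $\epsilon=1$. Let $\PP'$ and $\E'$ denote probability and expectation given $\mathcal A$. Define bounded operators from $L_2(0,1)$ to $L_2(\PP')$ by
$$\mathsf Wf=\int f\,dw,\qquad \mathsf Tf=\langle\theta,f\rangle,\qquad \mathsf Y=\mathsf T+\mathsf W .$$
Then $\Sigma=\mathsf T^*\mathsf T$ and $\|\mathsf T\|_2^2=c$.

Under $\PP'$ the laws of $w$ and of the observed process both have density at most $C_0$ with respect to the Wiener measure. Let $H=\sum a_je_j\otimes e_j$ be a finite sum with orthonormal step functions $e_j$. Then
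$$|\tr H(\mathsf Y^*\mathsf Y-I)|=\Big|\E'\sum_ja_j\big((\mathsf Ye_j)^2-1\big)\Big|\le\sqrt2\,C_0\|H\|_2,$$
and the same holds for $\mathsf W$. Such $H$ are dense among symmetric Hilbert--Schmidt operators. Hence
\begin{equation}\label{r1}
\|\mathsf Y^*\mathsf Y-I\|_2\le C,\qquad\|\mathsf W^*\mathsf W-I\|_2\le C .
\end{equation}
In particular, $\|\mathsf T\|\le\|\mathsf Y\|+\|\mathsf W\|\le C$.

Consider the Hilbert--Schmidt operator $\Gamma_1=-\mathsf T^*\mathsf W$. It satisfies
\begin{equation}\label{r2}
\Sigma-\Gamma_1-\Gamma_1^*=\mathsf Y^*\mathsf Y-\mathsf W^*\mathsf W .
\end{equation}
Its kernel satisfies $\iint\Gamma_1h=-\E'\mathcal I(h)$. For product kernels $h$ this is the definition, and for general $h$ it follows by \eqref{hs}.

Let $\|h\|=1$ and $h(t,s)=0$ for $s<t$. By \eqref{fub}, $\mathcal I(h)=\int f\,dw$ with $f(s)=\langle h(\cdot,s),\theta\rangle$. Thus $\E'\|f\|^2\le\|\Sigma\|\le C$. By \eqref{exp}, $\E'\exp\{\pm\mathcal I(h)-\|f\|^2/2\}\le C_0$. Jensen's inequality gives
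$$|\E'\mathcal I(h)|\le\tfrac12\E'\|f\|^2+\log C_0\le C .$$
So the restriction of the kernel of $\Gamma_1$ to $\{s>t\}$ has $L_2$-norm at most $C$. Restricting \eqref{r2} to $\{s<t\}$ and using \eqref{r1}, we conclude that $\|\Gamma-\Gamma_1\|_2\le C$.

Let $\mathsf W=U|\mathsf W|$ be the polar decomposition. By \eqref{r1}, $\||\mathsf W|-I\|_2\le C$. Therefore
$$\Gamma=-\mathsf T^*U+D,\qquad \|U\|\le1,\qquad\|D\|_2\le C .$$
This shows that $\|S\|\le C$. It also shows that $\Gamma\Gamma^*\le\Sigma+R_1$, where
$$R_1=DD^*-\mathsf T^*UD^*-DU^*\mathsf T,\qquad\|R_1\|_1\le C(1+c^{1/2}).$$
Hence $SS^*=I-\Sigma+\Gamma\Gamma^*\le I+|R_1|$, and we take $R=|R_1|$.

If $C_0=1$, then $\PP'=\PP$, and $\mathsf Y$ and $\mathsf W$ are isometries. The It\^o integrals \eqref{fub} have mean zero, so the kernel of $\Gamma_1$ vanishes for $s>t$. By \eqref{r2}, $\Gamma_1=\Gamma$. Thus $S=I+\mathsf T^*\mathsf W=\mathsf Y^*\mathsf W$ is a contraction.

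\begin{thebibliography}{99}

\bibitem{bpg} C.-Z. Bai, F. Pasqualetti and V. Gupta, Security in stochastic control systems: fundamental limitations and performance bounds. \emph{Proc. American Control Conference}, 2015.

\bibitem{bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, New York, 1945.

\bibitem{erd} J. A. Erdos, On the trace of a trace class operator. \emph{Bull. London Math. Soc.} {\bf 6} (1974), 47--50.

\bibitem{er90} M. S. Ermakov, Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} {\bf 35} (1990), 667--679.

\bibitem{er17} M. S. Ermakov, On asymptotically minimax nonparametric detection of signal in Gaussian white noise. arXiv preprint, May 2017.

\bibitem{ermax} M. S. Ermakov, On maxisets of nonparametric tests. arXiv:1708.04985.

\bibitem{fm} H. Federer and A. P. Morse, Some properties of measurable functions. \emph{Bull. Amer. Math. Soc.} {\bf 49} (1943), 270--277.

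\bibitem{fwy} H. F\"ollmer, C.-T. Wu and M. Yor, Canonical decomposition of linear transformations of two independent Brownian motions motivated by models of insider trading. \emph{Stochastic Process. Appl.} {\bf 84} (1999), 137--164.

\bibitem{gk} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Amer. Math. Soc., Providence, 1970.

\bibitem{ing} Yu. I. Ingster, Minimax nonparametric detection of signals in white Gaussian noise. \emph{Problems Inform. Transmission} {\bf 18} (1982), 130--140.

\bibitem{is} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Lecture Notes in Statistics 169, Springer, New York, 2003.

\bibitem{jy} T. Jeulin and M. Yor, Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. \emph{S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Math. 1426, Springer, 1990, 227--265.

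\bibitem{jn} P. Ji and M. Nussbaum, Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. \emph{Electron. J. Stat.} {\bf 11} (2017), 4515--4562.

\bibitem{kzz} T. T. Kadota, M. Zakai and J. Ziv, Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory} {\bf 17} (1971), 368--371.

\bibitem{kyle} A. S. Kyle, Continuous auctions and insider trading. \emph{Econometrica} {\bf 53} (1985), 1315--1335.

\bibitem{pin} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} {\bf 16} (1980), 120--133.

\bibitem{rsw} M. R\'asonyi, W. Schachermayer and R. Warnung, Hiding a drift. \emph{Ann. Probab.} {\bf 37} (2009), 2459--2479.

\bibitem{sion} M. Sion, On general minimax theorems. \emph{Pacific J. Math.} {\bf 8} (1958), 171--176.

\bibitem{nf} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, Amsterdam, 1970.

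\end{thebibliography}

\end{document}
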